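# THE OPTIMAL RATE OF MATRIX–VECTOR ITERATIONS FOR $\ell_1$-NORM MINIMIZATION WITH LARGE ROTATIONALLY INVARIANT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman iteration approaches the basis pursuit problem $\min\{\|u\|_1:Au=f\}$ through products with $A$ and $A^T$ alone. We ask how fast any such method can be. For rotationally invariant random $m\times n$ matrices with a general bounded spectrum and generic data, in the limit $m/n\to\rho\in(0,1)$, we find the smallest error attainable in a fixed number $k$ of rounds of $o(n)$ products. It is given by a nonlinear renewal equation, and an explicit thresholding iteration with delays attains it. For well conditioned matrices the error is asymptotic to $C\mathfrak d/k$, where the spectrum enters only through a mean polynomial degree $\mathfrak d$. If a fraction $y^\beta$ of the singular values lies below $y$ and $f$ is the image of a Gaussian vector, the error is of order $k^{-\min(1,\beta/3)}$. The lower bounds also cover noisy measurements of a sparse signal.

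## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $m<n$, have full row rank, and let $f\in\mathbb R^m$. The basis pursuit problem is

$$\min_{u\in\mathbb R^n}\{\|u\|_1:Au=f\}.\tag{1.1}$$

With $T_\mu$ denoting soft thresholding at level $\mu$, the linearized Bregman iteration of [23] starts from zero and repeats

$$v^{k+1}=v^k+A^T(f-Au^k),\qquad u^{k+1}=\delta T_\mu(v^{k+1}).\tag{1.2}$$

Cai, Osher and Shen [2] proved that, for small $\delta$, it converges to the solution of

$$\min_{u\in\mathbb R^n}\Big\{\|u\|_1+\frac1{2\alpha}\|u\|^2:Au=f\Big\},\qquad\alpha=\mu\delta.\tag{1.3}$$

We regard (1.1) as the case $\alpha=\infty$.

The iteration is meant for matrices that are too large to factor but easy to apply. The motivating examples have orthonormal rows [2], or are ill conditioned, as in deblurring [3]. This raises two questions. What accuracy can be reached with $k$ applications of $A$ and $A^T$? How does it depend on the singular values of $A$?

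The solution itself depends only on the affine space $\{Au=f\}$. One could therefore project onto this space by an inner Krylov method, paying for one linear solve in each outer step. We show that the true price is a *mean* number of Krylov steps.

Our setting is the large dimension limit for random matrices with uniformly distributed singular vectors (Assumption 2.2). Let $m/n\to\rho$, let $\nu$ be the limiting eigenvalue distribution of $AA^T$, and put

$$r_t(\nu)=\min\Big\{\int p^2\,d\nu:\ \deg p\le t,\ p(0)=1\Big\},\qquad \mathfrak d=\sum_{t\ge0}\frac{r_t(\nu)}{1-\rho+\rho\,r_t(\nu)}.\tag{1.4}$$

For generic data, that is, data containing no planted signal, we compute the optimal error after $k$ rounds of products exactly, for every $k$. For well conditioned matrices it behaves like $C\mathfrak d/k$, with $C$ independent of $\nu$. When $m=n/2$, for example, the optimal relative error is about $2.71\,\mathfrak d/k$. When small singular values are numerous, the exponent of $k$ changes.

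For $AA^T=I$ and generic data, the optimal method is

$$\begin{cases}v^{k+1}=v^k+\rho^{-1}A^T(f-Au^k),\\ y^{k+1}=(1-\rho)^{-1}(u^k-A^TAu^k-\rho y^k),\\ u^{k+1}=\eta_{\Delta_{k+1}}(v^{k+1}+y^{k+1}),\end{cases}\tag{1.5}$$

started from zero. Here $\eta_s$ is a soft thresholding smoothed by a Gaussian of variance $s$, and $\Delta_k\downarrow0$ is an explicit sequence. Thus (1.5) keeps the Bregman update of (1.2) and adds a component $y^k$ in the kernel of $A$. For a general spectrum, the optimal method applies the orthogonal polynomial of degree $t$ to the iterate that is $t$ steps old.

## 2. Backgrounds and Main Results

We first review earlier work. We then describe the model and the iteration, and state the results.

**2.1. Convergence results and lower bounds.** Our starting point is the following theorem.

**Proposition 2.1** ([2]). *If $0<\delta<1/\|AA^T\|$, the iterates $u^k$ of (1.2) converge to the solution of (1.3). As $\alpha\to\infty$, this solution tends to the solution of (1.1) of least $\ell_2$-norm.*

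Yin [22] showed that a finite $\alpha$ already gives a solution of (1.1), and Lai and Yin [12] proved that (1.2) converges linearly. Demanet and Zhang [6] found the eventual linear rate of the Douglas–Rachford iteration for (1.1). These rates depend on the instance and are not uniform in the dimension.

Lower bounds on the number of products are best understood for linear problems. See [7] for the worst case and [18, 19] for the average case behavior of Krylov methods. Under rotation invariance, adaptive algorithms can be reduced to block Krylov methods [5]. For matrix games, the worst case deterministic complexity in terms of the duality gap is known up to logarithms [10, 11].

The closest nonlinear results concern the estimation of a signal rather than the computation of a minimizer. Celentano, Montanari and Wu [4], and Montanari and Wu [17], proved that Bayes approximate message passing is optimal among first order methods with Lipschitz updates, for matrices with independent entries. Dudeja, Liu and Ma [8] treated spiked matrices with rotationally invariant noise. There one step may apply a general function of the matrix, so the cost of applying it is not counted. That cost is our subject.

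**2.2. The random model and the algorithms.** Write $\langle a,b\rangle_n=a^Tb/n$ and $\|a\|_n=\|a\|/\sqrt n$. Distances in $\mathbb R^n$ are measured in this norm.

**Assumption 2.2.** As $n\to\infty$, $m/n\to\rho\in(0,1)$, and

$$A=UBV^T,\qquad f=Ax+e,\qquad e=Ue_0 .$$

Here $U\in O(m)$ and $V\in O(n)$ are Haar distributed, the entries of $x$ are independent copies of a bounded random variable $X$, and $U,V,x$ are independent. The matrix $B$ and the vector $e_0$ are deterministic, and $B$ has full row rank and bounded norm.

Put $\Lambda=B^TB$ and $\xi=B^\dagger e_0$. There are a probability measure $\nu$ and a measure $\omega$ of mass $\sigma^2\in(0,\infty)$, both on a bounded interval $(0,\bar\lambda]$, such that for every polynomial $p$

$$\frac1m\operatorname{tr}p(BB^T)\to\int p\,d\nu,\qquad\langle\xi,p(\Lambda)\xi\rangle_n\to\int p\,d\omega .$$

The two measures have the same support. If this support is finite, it contains all eigenvalues of $BB^T$.

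We speak of *generic data* when $X=0$. When $X\ne0$ has an atom at zero, we have a noisy compressed sensing problem. A random pair $(B,e_0)$, independent of $(U,V,x)$, is covered by conditioning.

An *algorithm* is given $f$, and even $B$, $e_0$ and $x$, but it sees $A$ only through products $Aq$ and $A^Ty$. It may be adaptive and randomized, and all other computation is free. It has *$k$ rounds* if its products with $A^T$ form at most $k$ blocks, where a block is a run not interrupted by a product with $A$. For example, $k$ steps of (1.2) take $k$ rounds, whatever $\mu$ and $\delta$ are.

**2.3. A renewal equation and an iteration with delays.** Fix $\alpha\in(0,\infty]$. The objective in (1.3) is $J(u)=\sum_ij(u_i)$, where $j(a)=|a|+a^2/(2\alpha)$. The proximal map of $\theta j$ is $\eta=\kappa T_\theta$, where $\kappa=(1+\theta/\alpha)^{-1}$. Let $Z$ be standard normal and independent of $X$. Choose $\tau,\theta>0$ such that

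$$\mathbb E\,\eta'(X+\tau Z)=\rho,\qquad\rho\tau^2=\bar\sigma^2+\ell^2,\tag{2.1}$$

where $\ell^2=\mathbb E(\eta(X+\tau Z)-X)^2$ and $\bar\sigma^2=\sigma^2(1-\rho)/\rho$. A solution exists by Lemma 3.1. For $\alpha=\infty$, these equations describe the risk of basis pursuit with Gaussian matrices [13].

For $0\le s\le\tau^2$, put $\eta_s(a)=\mathbb E\,\eta(a+\sqrt sZ)$ and

$$\mathcal E(s)=\mathbb E\,\eta(X+\tau Z)^2-\mathbb E\,\eta_s\big(X+\sqrt{\tau^2-s}\,Z\big)^2,\qquad\Psi(s)=\frac{\mathcal E(s)-\rho^2s}{\rho(1-\rho)}.$$

The spectrum enters through

$$W_t=\frac{r_t(\nu)}{1-\rho+\rho\,r_t(\nu)},\qquad w_t=W_{t-1}-W_t .$$

The numbers $w_1,w_2,\dots$ form a probability distribution with mean $\mathfrak d\in[1,\infty]$. Put $\Psi_*=\tau^2-\sigma^2/\rho^2$, and define $\Delta_0=\tau^2,\Delta_1,\dots$ by the renewal equation

$$\Delta_k=F_k+\sum_{t=1}^kw_t\Psi(\Delta_{k-t}),\qquad F_k=\rho^{-2}r_k(\omega)+\Psi_*W_k.\tag{2.2}$$

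Next we define the iteration. Let $M=A^TA$, whose limiting spectral measure is $\bar\nu=(1-\rho)\delta_0+\rho\nu$. Let

$$R(0)=\frac1{1-\rho},\qquad R(\lambda)=-\frac1\rho\quad(\lambda>0).$$

Let $R_t$ be the projection of $R$ in $L^2(\bar\nu)$ onto the polynomials of degree at most $t$, and put $Q_t=R_t-R_{t-1}$. Let $p_k(\lambda)=1-\lambda q_k(\lambda)$ attain $r_k(\omega)$. For $k\ge0$, set

$$\begin{cases}z^k=\rho^{-1}q_k(M)A^T(f-Ax)+\sum_{t=1}^kQ_t(M)\varphi^{k-t},\\ u^k=\eta_{\Delta_k}(x+z^k),\qquad\varphi^k=u^k-x-\rho z^k,\end{cases}\tag{2.3}$$

where scalar functions act entrywise.

Each round advances by one step the Krylov sequences of $A^T(f-Ax)$ and of the vectors $\varphi^i$ found so far. Hence $u^k$ costs $k$ rounds and $O(k^2)$ products. Suppose that $AA^T=I$ and $x=0$. Splitting $z^k$ into its components $v^k\in\operatorname{range}A^T$ and $y^k\in\ker A$ then gives (1.5), with $\Delta_{k+1}=\Psi(\Delta_k)$ and two products per step.

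**2.4. The optimal error.** Let $u^*$ be any solution of (1.3).

**Theorem 2.3 (Main Theorem).** *Let Assumption 2.2 hold, and fix $\alpha\in(0,\infty]$ and $k\ge0$. The output $\hat u$ of any algorithm with $k$ rounds and $o(n)$ products satisfies*

$$\|\hat u-u^*\|_n^2\ge\mathcal E(\Delta_k)-o_P(1)\qquad(n\to\infty).$$

*Iteration (2.3) attains this bound: $\|u^k-u^*\|_n^2\to\mathcal E(\Delta_k)$ in probability.*

We call $\mathrm{err}_k=\mathcal E(\Delta_k)^{1/2}$ the optimal error. Let $p_\theta$ be the density of $|X+\tau Z|$ at $\theta$, and put

$$c_*=\frac{2p_\theta}{3\sqrt\pi\,\rho(1-\rho)},\qquad C_*=\frac{2\sqrt\rho}{c_*},\qquad\chi=\frac{\kappa-\rho}{1-\rho}.$$

These constants depend only on $\rho$, $\sigma$, $\alpha$ and the law of $X$.

**Theorem 2.4.** *Under Assumption 2.2, the following hold as $k\to\infty$.*

*(a) Let $\alpha=\infty$. Then $\liminf k\,\mathrm{err}_k\ge C_*$. If $r_k(\nu)+r_k(\omega)=o(k^{-3})$, then $\mathrm{err}_k\sim C_*\mathfrak d/k$.*

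*(b) Let $\alpha=\infty$ and $F_k\sim Lk^{-\beta}$ with $L>0$. If $0<\beta<3$, then $\mathrm{err}_k\sim\sqrt\rho\,(L/c_*)^{1/3}k^{-\beta/3}$. If $\beta=3$, then $\mathrm{err}_k\asymp1/k$.*

*(c) Let $\alpha<\infty$. Then $\limsup\mathrm{err}_k^{2/k}=1/\zeta_*$, where*

$$\zeta_*=\sup\Big\{\zeta>0:\ \chi\sum_tw_t\zeta^t\le1,\ \ \sum_kr_k(\omega)\zeta^k<\infty\Big\}.$$

*If $F_k\sim Lk^{-\beta}$ with $L,\beta>0$, then $\mathrm{err}_k^2\sim\kappa\rho Lk^{-\beta}/(1-\chi)$.*

Orthonormal rows give $\mathfrak d=1$. For Gaussian matrices, $r_t(\nu)=\rho^t(1-\rho)/(1-\rho^{t+1})$ by [18], so $\mathfrak d=1/(1-\rho)$. If the condition number of $A$ stays below $K$, the Chebyshev bound $r_t(\nu)\le4\big(\frac{K-1}{K+1}\big)^{2t}$ gives $\mathfrak d\le4K/(1-\rho)$.

For an ill conditioned example, take the singular values $(i/m)^{1/\beta}$, $1\le i\le m$, and $e=Ax'$ with an independent standard Gaussian vector $x'$. Then $\omega=\sigma^2\nu$, and the Müntz distance formula gives

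$$r_k(\nu)=\prod_{i=1}^k\Big(1+\frac\beta{2i}\Big)^{-2}\sim\Gamma(1+\beta/2)^2k^{-\beta}.$$

The optimal error is therefore of order $k^{-\beta/2}$ for every finite $\alpha$, but of order $k^{-\min(1,\beta/3)}$ for basis pursuit.

The exponents for basis pursuit remain valid when single products are counted instead of rounds.

**Theorem 2.5.** *Let Assumption 2.2 hold, let $\alpha=\infty$, and suppose that $r_k(\nu)+r_k(\omega)=O(k^{-\beta})$ with $\beta>0$. For each $N\ge2$, a variant of (2.3) uses at most $N$ products, and its limiting error as $n\to\infty$ is $O(1/N)$ if $\beta>3$, and $O((N/\log N)^{-\beta/3})$ if $\beta\le3$.*

An algorithm with $N$ products has at most $N$ rounds. Hence the first bound has the optimal order. The second is optimal up to the logarithm in the situation of Theorem 2.4(b).

Three restrictions should be kept in mind. The limit $n\to\infty$ is taken before $k\to\infty$. Deterministic transforms, such as partial Fourier matrices, are not covered. Finally, (2.3) uses $\nu$, $\omega$ and $x$. So when $X\ne0$ and $x$ is withheld from the algorithm, only the lower bounds are asserted.

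Several ingredients come from the message passing literature. The pairing of a divergence-free nonlinearity with a trace-free matrix is that of [15, 20], and [14] replaces the linear solve in such methods by memory terms. Martingale iterates driven by a backward parabolic equation appear in [16]. The use of a long iteration as a substitute for the minimizer goes back to [1], and our lower bound draws on the ideas of [5, 17]. To our knowledge, the renewal equation, the delays in (2.3), and their optimality are new.

## 3. Proof of the Optimality

This section proves Theorem 2.3. We first show that a nearly feasible vector with the right norm and objective value is close to $u^*$. We then express everything an algorithm has seen in terms of independent Gaussian vectors, and analyze (2.3) when it is run *after* that algorithm. This writes $u^*$ as a function of Gaussian vectors, some of which the algorithm has not seen. Their total weight obeys (2.2) as an inequality.

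We write $a\approx b$ when $|a-b|$, or $\|a-b\|_n$ for vectors, tends to zero in probability. Put $\varphi_s(a,z)=\eta_s(a+z)-a-\rho z$.

**Lemma 3.1.** *(a) The system (2.1) has a solution.*

*(b) We have $\Psi(0)=0$, and $0\le\Psi'<1$ on $(0,\tau^2)$.*

*(c) Let $(Z_v)$ be a standard Brownian motion independent of $X$. Put $\hat\eta_s=\eta_s(X+Z_{\tau^2-s})$ and $\hat\varphi_s=\varphi_s(X,Z_{\tau^2-s})$. For $0\le s'\le s\le\tau^2$,*

$$\mathbb E(\hat\eta_s-\hat\eta_{s'})^2=\mathcal E(s)-\mathcal E(s'),\qquad\mathbb E\,\hat\varphi_s\hat\varphi_{s'}=\rho(1-\rho)\big(\Psi_*-\Psi(s)\big).$$

*In particular, $\Psi\le\Psi_*$.*

*(d) The sequences $W_t$ and $r_t(\omega)$ decrease to zero, and $\rho(1-\rho)\int(R-R_t)^2d\bar\nu=W_t$. The polynomials $Q_t$, $t\ge1$, are orthogonal in $L^2(\bar\nu)$, have mean zero, and satisfy $\rho(1-\rho)\int Q_t^2\,d\bar\nu=w_t$.*

*Proof.* (a) The first equation reads $\mathbb P(|X+\tau Z|>\theta)=\rho(1+\theta/\alpha)$. It determines $\theta$ as a continuous function of $\tau$. The quantity $\rho-(\bar\sigma^2+\ell^2)/\tau^2$ is negative for small $\tau$, so it suffices to show that its limit as $\tau\to\infty$ is positive.

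If $\alpha<\infty$, then $\theta$ stays bounded and $\kappa\to\rho$, so the limit is $\rho-\rho^2$. If $\alpha=\infty$, the limit is $\rho-\mathbb E\,T_a(Z)^2$, where $\mathbb P(|Z|>a)=\rho$. This is positive, because $|Z|-a$ conditioned on $|Z|>a$ is stochastically strictly smaller than $|Z|$.

(b) Put $Y_s=X+\sqrt{\tau^2-s}\,Z$. The heat equation gives

$$\mathcal E'(s)=\mathbb E\,\eta_s'(Y_s)^2.\tag{3.1}$$

For $s>0$ we have $0<\eta_s'<1$ and $\mathbb E\,\eta_s'(Y_s)=\rho$. Hence $\rho^2\le\mathcal E'(s)<\rho$.

(c) Both processes are martingales as $s$ decreases, which gives the first identity. Gaussian integration by parts and (2.1) give

$$\mathbb E\hat\varphi_0^2=\ell^2-\rho^2\tau^2=\rho(1-\rho)\Psi_*,\qquad\mathbb E(\hat\varphi_0-\hat\varphi_s)^2=\mathcal E(s)-\rho^2s .$$

The difference of these two numbers is $\mathbb E\hat\varphi_s^2=\mathbb E\,\hat\varphi_s\hat\varphi_{s'}$.

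(d) For the first claim, test with $(1-\lambda/\bar\lambda)^t$. Next, $\rho(1-\rho)R=\mathbf 1_{\{0\}}-(1-\rho)$, so $R_0=0$. The squared distance from $\mathbf 1_{\{0\}}$ to the polynomials of degree at most $t$ is

$$\min_y\big[(1-\rho)(1-y)^2+\rho y^2r_t(\nu)\big]=\rho(1-\rho)W_t .$$

The remaining claims follow, since the $R_t$ are projections onto nested spaces. $\square$

The next lemma uses Gordon's escape theorem [9] in the following form. Fix $\gamma>0$, let $S$ be a closed subset of a Euclidean unit sphere, and let $g$ be a standard Gaussian vector. If $\mathbb E\sup_{y\in S}g^Ty\le(1-\gamma)\sqrt m$, then a Haar distributed subspace of codimension $m$ misses $S$ with probability tending to one as $m\to\infty$, uniformly in $S$.

Put $\bar J(u)=\theta J(u)/n$ and $\bar J_*=\theta\,\mathbb E\,j(\eta(X+\tau Z))$.

**Lemma 3.2.** *For every $\epsilon>0$ there is $\epsilon'>0$ such that, with probability tending to one, every $u$ satisfying*

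$$\operatorname{dist}(u,\{Au'=f\})\le\epsilon',\qquad\bar J(u)\le\bar J_*+\epsilon',\qquad\big|\,\|u-x\|_n-\ell\,\big|\le\epsilon'$$

*lies within $\epsilon$ of every solution of (1.3).*

*Proof.* Fix a small $\gamma\in(0,\ell)$. By the strict Cauchy–Schwarz inequality, there is $\epsilon''>0$ such that, for $y=\ell\pm\gamma$,

$$\bar\sigma^2+y\ell+\epsilon''<\sqrt{\bar\sigma^2+\ell^2}\sqrt{\bar\sigma^2+y^2}=\tau\sqrt\rho\,\sqrt{\bar\sigma^2+y^2}.\tag{3.2}$$

Let $\mathcal C=\{w:\bar J(x+w)\le\bar J_*+\epsilon''\}$ and $\mathcal C_y=\{w\in\mathcal C:\|w\|_n=y\}$. For a standard Gaussian vector $g$, put $\hat w=\eta(x+\tau g)-x$. Then $\tau g-\hat w\in\theta\,\partial J(x+\hat w)$. Hence, for $w\in\mathcal C_y$,

$$\langle\tau g,w\rangle_n\le\langle\tau g,\hat w\rangle_n-\|\hat w\|_n^2+y\|\hat w\|_n+\bar J_*+\epsilon''-\bar J(x+\hat w).$$

By (2.1), the expectation of the right side given $x$ is at most $\bar\sigma^2+y\ell+\epsilon''+o_P(1)$. By (3.2), the set $\mathcal C_y\times\{\bar\sigma\sqrt n\}\subset\mathbb R^{n+1}$, scaled to the unit sphere, satisfies Gordon's condition.

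Let $\mathcal L\subset\mathbb R^{n+1}$ be a Haar subspace of codimension $m$, and let $\mathcal A=\{w:(w,\bar\sigma\sqrt n)\in\mathcal L\}$. With probability tending to one, the convex set $\mathcal A\cap\mathcal C$ misses both spheres $\|w\|_n=\ell\pm\gamma$. If it has a point between them, it lies entirely between them. The parallelogram law then bounds its diameter by $4\sqrt{\ell\gamma}$.

Let $D=\operatorname{dist}(0,\mathcal A)$. The projection of the last coordinate vector onto $\mathcal L$ has squared Euclidean length $\bar\sigma^2/(\bar\sigma^2+D^2)$, and this tends to $1-\rho$ in probability. Hence $D\approx\sigma$. Both $\mathcal A$ and $\{w:Aw=e\}$ are rotation invariant random affine spaces of codimension $m$, and the second has distance $\|\xi\|_n\to\sigma$ from zero. We may therefore couple them, independently of $x$, so that $\mathcal A=\lambda_n\{w:Aw=e\}$ with $\lambda_n\approx1$.

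Now let $u$ be as in the statement, and let $\bar u$ be the nearest feasible point. Let $\tilde u$ be the point of the segment $[\bar u,u^*]$ at distance $\min(1,\|u^*-\bar u\|_n)$ from $\bar u$. Then $\bar J(\tilde u)\le\bar J(\bar u)$.

The function $\bar J$ is Lipschitz on $\|\cdot\|_n$-bounded sets, uniformly in $n$. So for small $\epsilon'$, both $\lambda_n(\bar u-x)$ and $\lambda_n(\tilde u-x)$ lie in $\mathcal A\cap\mathcal C$, and the first lies between the spheres. Thus $\|\tilde u-\bar u\|_n\le5\sqrt{\ell\gamma}$. For small $\gamma$ this forces $\tilde u=u^*$, and then $\|u-u^*\|_n\le\epsilon'+5\sqrt{\ell\gamma}$. $\square$

We reveal $U$ and $V$ by *queries*. There are $N=o(n)$ of them and their types come in a deterministic order. Each queried vector may depend on the past, which includes $x$ and the random choices of the algorithm. The queries of $V$ and $V^T$ produce pairs $(a_i,b_i)$ with $b_i=Va_i$:

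- For a query of $V$ at a vector, $a_i$ is its component orthogonal to the earlier $a$'s, scaled so that $\|a_i\|_n=1$.
- For a query of $V^T$ at a vector, $b_i$ is its component orthogonal to the earlier $b$'s, scaled in the same way.

If the component vanishes, the query is *void* and $a_i=b_i=0$. Queries of $U$ and $U^T$ are defined likewise.

**Lemma 3.3.** *On an enlarged probability space, one can attach standard Gaussian vectors $g_i$, $h_j$, $h'_j$ to the queries of $V$, $V^T$, $U^T$, respectively, each independent of its past, with the following properties.*

*For a query of $V^T$, $a_j$ lies in the span of $h_j$ and the earlier $a$'s. The analogous statement holds for $U^T$ and $h_j'$. Moreover, let $G$ and $H$ have the columns $g_i$ and $h_j$. Then*

$$Gc\approx\sum_ic_ib_i,\qquad Hd\approx\sum_jd_ja_j,\tag{3.3}$$

*uniformly over $c,d$ of bounded Euclidean norm that vanish at void queries.*

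*Proof.* Given the past, $V$ maps the orthogonal complement of the $a$'s onto that of the $b$'s by a Haar isometry, independently of the corresponding part of $U$. This follows by induction from the invariance of Haar measure; see, e.g., [20].

So at a nonvoid query of $V$, the vector $b_i$ is uniform on a sphere in the complement of the earlier $b$'s. Put

$$g_i=\varrho_ib_i+n^{-1/2}\sum_{l<i}\Xi_{li}b_l .$$

Here the $\Xi_{li}$ are fresh standard normal variables, and $n\varrho_i^2$ is a fresh chi-square variable whose number of degrees of freedom is the dimension of that complement. Then $g_i$ is standard Gaussian given the past. At a void query, take a fresh Gaussian vector.

The first error in (3.3) is at most $(\max_i|\varrho_i-1|+\|\Xi\|/\sqrt n)\|c\|$. This tends to zero, since $\|\Xi\|=O_P(\sqrt N)$. The other queries are treated in the same way. $\square$

We need two laws of large numbers. Both are uniform in the coefficients, so the coefficients may later depend on all of $A$. The concentration inequalities used in their proofs can be found in [21].

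**Lemma 3.4.** *(a) Let $\Phi:\mathbb R^5\to\mathbb R$ satisfy $|\Phi(y)-\Phi(y')|\le C(1+\|y\|+\|y'\|)\|y-y'\|$. Uniformly over $c,c',a,a'$ of bounded norm,*

$$\frac1n\sum_{i=1}^n\Phi\big(x_i,(Gc)_i,(Gc')_i,a,a'\big)$$

*differs by $o_P(1)$ from its expectation, computed with these parameters held fixed.*

*(b) Fix a deterministic moment in the sequence of queries, and let $S$ be the span of the $b_i$ obtained so far. Split $c=c'+c''$ into the parts indexed by earlier and later queries, and put $s=\|c''\|^2$. Uniformly over $\|c\|=\tau$,*

$$\operatorname{dist}^2(\eta(x+Gc),S)\ge\mathcal E(s)-o_P(1),\qquad\operatorname{dist}^2(\varphi_0(x,Gc),S)\ge\rho(1-\rho)\Psi(s)-o_P(1).$$

*Proof.* (a) For fixed parameters the summands are independent and uniformly subexponential. By Bernstein's inequality, a deviation of fixed size has probability exponentially small in $n$. On the event $\|G\|\le2\sqrt n$, the average is Lipschitz in the parameters with a bounded constant, as is its expectation. A net of fixed mesh has $e^{O(N)}=e^{o(n)}$ points, so a union bound applies.

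Since $\eta_s$ and $\varphi_s$ are jointly Lipschitz in their arguments and $\sqrt s$, part (a) covers their pairwise products and $j\circ\eta_s$.

(b) Let $y=\eta(x+Gc)$ and $D=y-\eta_s(x+Gc')$. Condition on the past at the given moment, and fix $c$ and $q\in S$ with $\|q\|_n=1$. Then $\langle q,D\rangle_n$ is a centered function of a standard Gaussian vector, with Lipschitz constant at most $\tau/\sqrt n$. Gaussian concentration and a net for $(c,q)$ show that the projection $P_SD$ satisfies $P_SD\approx0$, uniformly in $c$. Hence

$$\operatorname{dist}^2(y,S)\ge2\langle D,y-P_Sy\rangle_n-\|D\|_n^2\approx2\langle D,y\rangle_n-\|D\|_n^2\approx\mathcal E(s),$$

by (a) and Lemma 3.1(c). The same argument applies to $\varphi_0$. $\square$

Fix an integer $K$, and let $\mathcal P$ be the span of $R$ and the polynomials of degree at most $K$. Let $\mathcal H$ consist of the tuples $\psi=(\psi_0;(\psi_j);(\psi_j'))$ with entries in $\mathcal P$, where the indices run over the queries of $V^T$ and of $U^T$. Define

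$$\|\psi\|_{\mathcal H}^2=\int\psi_0^2\,d\omega+\sum_j\int\psi_j^2\,d\bar\nu+\sum_j\int\lambda\,(\psi_j')^2\,d\bar\nu,$$

$$\iota\psi=\psi_0(\Lambda)\xi+\sum_j\psi_j(\Lambda)h_j+\sum_j\psi_j'(\Lambda)B^Th_j'.$$

**Lemma 3.5.** *We have $\|\iota\psi\|_n=(1+o_P(1))\|\psi\|_{\mathcal H}$, uniformly over $\psi\in\mathcal H$.*

*Proof.* By the support conditions in Assumption 2.2, an entry of norm zero contributes exactly zero to $\iota\psi$. We may therefore use orthonormal bases of $\mathcal P$, modulo null elements, for each of the three measures. Let $H'$ have the columns $h_j'$.

The Gram matrix of the images of the basis vectors consists of a bounded number of blocks. Each block has the form $n^{-1}Y^TDY'$, where $Y,Y'\in\{\xi,H,H'\}$ and $D$ is deterministic with bounded norm. The Hanson–Wright inequality, Gaussian concentration and a net show that each block is within $O_P(\sqrt{N/n})$ of its expectation in operator norm. By Assumption 2.2, the expected Gram matrix differs from the identity by $o(1)$ in operator norm. $\square$

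To prepare for Theorem 2.5, we allow more general delays. A *schedule* is an integer array $s(k,t)<k$, for $k\ge0$ and $t\ge1$, which is nondecreasing in $k$, tends to infinity with $k$, and is negative for $t>k$.

Put $\varphi^i=0$ and $\Psi_i=\Psi_*$ for $i<0$, and $\Psi_i=\Psi(\Delta_i)$ for $i\ge0$. Given a schedule, replace $\varphi^{k-t}$ by $\varphi^{s(k,t)}$ in (2.3), and replace (2.2) by

$$\Delta_k=\rho^{-2}r_k(\omega)+\sum_{t\ge1}w_t\Psi_{s(k,t)}.\tag{3.4}$$

The standard schedule $s(k,t)=k-t$ gives back (2.2) and (2.3).

By Lemma 3.1 and induction, $\tau^2=\Delta_0\ge\Delta_1\ge\dots\ge0$. By dominated convergence, the limit is a fixed point of $\Psi$. Hence $\Delta_k\downarrow0$.

**Lemma 3.6.** *Fix a schedule. After any $o(n)$ initial queries, query $V$ at $V^Tz^k$ and then $V^T$ at $\varphi^k$, for $k=0,1,\dots$. Put $c_i^k=\langle z^k,b_i\rangle_n$ for the queries of $V$, and $d_j^k=\langle\varphi^k,b_j\rangle_n$ for the queries of $V^T$. Then, for fixed $k\le l$,*

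$$z^l\approx Gc^l,\qquad V^T\varphi^l\approx Hd^l,\qquad\langle z^k,z^l\rangle_n\approx\tau^2-\Delta_k,\tag{3.5}$$

$$\|z^l-\rho^{-1}A^\dagger e-R(M)\varphi^l\|_n^2\approx\Delta_l-\Psi_l,\tag{3.6}$$

$$\|u^k-u^*\|_n^2\approx\mathcal E(\Delta_k).\tag{3.7}$$

*Proof.* By (2.3),

$$V^Tz^l=\rho^{-1}(1-p_l)(\Lambda)\xi+\sum_{t=1}^lQ_t(\Lambda)V^T\varphi^{s(l,t)}.\tag{3.8}$$

This vector is known at the time of its query. We prove (3.5) by induction on $l$, together with

$$(d^k)^Td^l\approx\langle\varphi^k,\varphi^l\rangle_n\approx\rho(1-\rho)(\Psi_*-\Psi_k),\qquad k\le l.\tag{3.9}$$

For $k<0$ we set $d^k=0$, and (3.9) is trivial.

Suppose that the claims hold below $l$. In (3.8) we may replace each $V^T\varphi^i$ by $Hd^i$. Since the $Q_t$ have mean zero, Lemma 3.5 gives $\langle V^Tz^l,Hd\rangle_n\approx0$ uniformly over $\|d\|\le1$. By (3.3), the component of $z^l$ along the $b_j$ that come from queries of $V^T$ is negligible. As $z^l$ lies in the span of all the $b$'s, we get $z^l\approx Gc^l$.

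The polynomials $1-p_k$ are projections of $1$ onto nested subspaces of $L^2(\omega)$. Hence $\int(1-p_k)(1-p_l)\,d\omega=\sigma^2-r_k(\omega)$. Using Lemma 3.5, the orthogonality of the $Q_t$, and (3.9), we obtain

$$\langle z^k,z^l\rangle_n\approx\frac{\sigma^2-r_k(\omega)}{\rho^2}+\sum_{t\ge1}w_t\big(\Psi_*-\Psi_{s(k,t)}\big)=\tau^2-\Delta_k .$$

This is the covariance of a Brownian motion at the times $\tau^2-\Delta_k$ and $\tau^2-\Delta_l$. So Lemmas 3.4(a) and 3.1(c) give the second relation in (3.9).

Next, Lemma 3.4(a) and Gaussian integration by parts give, uniformly over $\|c\|\le1$,

$$\langle Gc,\varphi^l\rangle_n\approx c^Tc^l\Big[\mathbb E\,\eta'\big(X+\sqrt{\|c^l\|^2+\Delta_l}\,Z\big)-\rho\Big]\approx0,$$

where the expectation is over $X$ and $Z$, and we used (2.1). So the component of $\varphi^l$ along the $b_i$ that come from queries of $V$ is negligible. This gives $V^T\varphi^l\approx Hd^l$ and the first relation in (3.9). The induction is complete.

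Since $V^TA^\dagger e=\xi$ and $R=\sum_{t\ge1}Q_t$ in $L^2(\bar\nu)$, Lemma 3.5 shows that the left side of (3.6) is asymptotic to

$$\frac{r_l(\omega)}{\rho^2}+\sum_{t\ge1}w_t\frac{\|d^l-d^{s(l,t)}\|^2}{\rho(1-\rho)}\approx\frac{r_l(\omega)}{\rho^2}+\sum_{t\ge1}w_t\big(\Psi_{s(l,t)}-\Psi_l\big)=\Delta_l-\Psi_l .$$

Finally, the projection $A^\dagger A$ maps the vector in (3.6) to $\rho^{-1}A^\dagger(Au^l-f)$. Thus $u^l$ is within $\sqrt{\Delta_l}+o_P(1)$ of the feasible set. By Lemma 3.4(a), $\bar J(u^l)$ and $\|u^l-x\|_n$ have deterministic limits, which tend to $\bar J_*$ and $\ell$ as $l\to\infty$.

Given $\epsilon>0$, Lemma 3.2 now shows that, for every large $l$, $\|u^l-u^*\|_n\le\epsilon$ with probability tending to one. Also $\|u^k-u^l\|_n^2\approx\mathcal E(\Delta_k)-\mathcal E(\Delta_l)$ by Lemmas 3.4(a) and 3.1(c). Letting $l\to\infty$ proves (3.7). $\square$

We can now prove the main theorem.

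*Proof of Theorem 2.3.* The assertion about (2.3) is (3.7). For the lower bound, consider an algorithm with $k$ rounds. By adding products with the zero vector, we may assume that the pattern of its products is deterministic.

*Step 1: what the algorithm has seen.* We first query $U$ at $e_0$ and form the product $Ax$. This determines $f$. Each product $Aq$ is a query of $V^T$ followed by a query of $U$. Each product $A^Ty$ is a query of $U^T$ followed by a query of $V$. At the end we query $V^T$ at $\hat u$.

For $0\le s<k$, let stage $s$ end just before block $s+1$ of products with $A^T$. Let stage $k$ end with the query at $\hat u$. Let $S_s$ be the span of the $b_i$ at the end of stage $s$, so that $\hat u\in S_k$. For a query $j$ of $V^T$, let $t_j$ be its stage. For the queries appended below, put $t_j=\infty$.

Take $K=k$ in the definition of $\mathcal H$. Let $\mathcal K_s\subset\mathcal H$ consist of the tuples of polynomials with

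$$\psi_0(0)=0,\qquad\deg\psi_0\le s,\qquad\deg\psi_j\le s-t_j,\qquad\deg\psi_j'\le s-1,$$

where a negative bound on the degree means that the entry is zero. We claim that

$$V^TS_s\subset\iota\mathcal K_s.\tag{3.10}$$

Indeed, for a product $A^Ty$ in block $s$, the vector $U^Ty$ lies in the span of $e_0$, $BV^TS_{s-1}$ and the $h_j'$. So $V$ is queried at a vector in the span of $\Lambda\xi$, $\Lambda V^TS_{s-1}$ and the $B^Th_j'$. The queries of $V^T$ in stage $s$ add only vectors $h_j$ with $t_j=s$. This proves (3.10) by induction on $s$.

*Step 2: a representation of $u^*$.* Append the queries of Lemma 3.6 for the standard schedule. Let $l=l_n\to\infty$ so slowly that $l_n=o(n)$ and (3.5)–(3.7) still hold with both indices equal to $l_n$. Put $z=z^l$, $\varphi=\varphi^l$ and $d=d^l$, and rescale $c^l$ to a vector $c$ of norm $\tau$. Since $\Delta_l\to0$,

$$z\approx\sum_ic_ib_i,\qquad\varphi\approx\sum_jd_jb_j\approx\varphi_0(x,Gc),\qquad u^*\approx\eta(x+Gc),\tag{3.11}$$

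$$V^Tz\approx\rho^{-1}\xi+R(\Lambda)Hd=\iota\big(\rho^{-1};(d_jR);0\big).\tag{3.12}$$

*Step 3: the renewal inequality.* Let $\beta_s$ be the sum of $c_i^2$ over the queries of $V$ after stage $s$. Then $\beta_0=\tau^2$, and $\beta_s\approx\operatorname{dist}^2(z,S_s)$. Put

$$D_s=\frac1{\rho(1-\rho)}\sum_{t_j>s}d_j^2 .$$

For $s<0$, Lemmas 3.4(a) and 3.1(c) give $D_s\approx\Psi_*$. For $0\le s\le k$, (3.11) and Lemma 3.4(b) give

$$D_s\approx\frac{\operatorname{dist}^2(\varphi,S_s)}{\rho(1-\rho)}\ge\Psi(\beta_s)-o_P(1).$$

Set $W_t=1$ for $t\le0$. By Lemma 3.1(d), the squared distance in $\mathcal H$ from the tuple in (3.12) to $\mathcal K_s$ equals

$$\frac{r_s(\omega)}{\rho^2}+\sum_j\frac{d_j^2\,W_{s-t_j}}{\rho(1-\rho)}=\frac{r_s(\omega)}{\rho^2}+\sum_{t\ge1}w_tD_{s-t}.$$

Therefore (3.10) and Lemma 3.5 imply

$$\beta_s\ge F_s+\sum_{t=1}^sw_t\Psi(\beta_{s-t})-o_P(1),\qquad1\le s\le k.$$

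Since $\Psi$ is nondecreasing and Lipschitz, induction gives $\beta_k\ge\Delta_k-o_P(1)$. A last application of (3.11) and Lemma 3.4(b) yields

$$\|\hat u-u^*\|_n^2\ge\operatorname{dist}^2(u^*,S_k)\ge\mathcal E(\beta_k)-o_P(1)\ge\mathcal E(\Delta_k)-o_P(1).\qquad\square$$

The particular form of $j$ was needed only to solve (2.1). Elsewhere we used its convexity and growth, and the fact that a proximal map on $\mathbb R$ is nondecreasing and $1$-Lipschitz. The same proof therefore gives the following result.

**Theorem 3.7.** *Let Assumption 2.2 hold. Let $j:\mathbb R\to\mathbb R$ be convex and coercive, with $|j(a)-j(b)|\le C(1+|a|+|b|)|a-b|$. Suppose that (2.1) has a solution when $\eta$ is the proximal map of $\theta j$. Then the conclusions of Theorem 2.3 hold for the problem $\min\{\sum_ij(u_i):Au=f\}$.*

## 4. Proof of the Convergence Rates

We return to (1.3) and prove Theorems 2.4 and 2.5. We first expand $\Psi$ at zero. We then compare the solution of (2.2) with powers of $k$.

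**Lemma 4.1.** *We have $\chi>0$ and $\Psi'\le\chi$. As $s\to0$, $\Psi'(s)\to\chi$ and $\mathcal E(s)\sim\kappa\rho s$. If $\alpha=\infty$, then $\chi=1$ and $s-\Psi(s)\sim c_*s^{3/2}$.*

*Proof.* By (2.1), $\kappa\,\mathbb P(|X+\tau Z|>\theta)=\rho$, so $\kappa>\rho$. Put $Y=X+\sqrt{\tau^2-s/2}\,Z$, and let $Y'$ be an independent centered normal variable of variance $s/2$. By (3.1),

$$\mathcal E'(s)=\kappa^2\,\mathbb P\big(|Y+Y'|>\theta,\ |Y-Y'|>\theta\big)=\kappa\rho-\tfrac12\kappa^2\Pi(s),$$

where $\Pi(s)$ is the probability that exactly one of the two inequalities holds. When $|Y'|\le\theta$, this happens, up to a null set, exactly when $\big||Y|-\theta\big|<|Y'|$. Hence

$$\Pi(s)=2p_\theta\,\mathbb E|Y'|+O(s)=2p_\theta\sqrt{s/\pi}+O(s).$$

The claims follow by integration. $\square$

In the next lemma, $W_k$ and $r_k(\omega)$ may be replaced by arbitrary sequences that decrease to zero from $1$ and $\sigma^2$. We still put $w_t=W_{t-1}-W_t$ and $\mathfrak d=\sum_{t\ge0}W_t$. For a sequence $y$ with values in $[0,\tau^2]$, write

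$$(\mathcal Ty)_k=F_k+\sum_{t=1}^kw_t\Psi(y_{k-t}).$$

Thus (2.2) reads $\Delta=\mathcal T\Delta$. Call $y$ a *subsolution* if $y\le\mathcal Ty$. By induction, every subsolution lies below $\Delta$. Since $\Psi\le\Psi_*$, we also have

$$(\mathcal Ty)_{k+i}\le(\mathcal Ty_{\cdot+i})_k,\qquad i,k\ge0.\tag{4.1}$$

**Lemma 4.2.** *Suppose that $k^\beta F_k\to L<\infty$, where $\beta>0$. In each of the following cases, $k^\gamma\Delta_k$ tends to the unique positive zero of $h$.*

*(i) $\alpha=\infty$, $\beta<3$ and $L>0$, with $\gamma=2\beta/3$ and $h(D)=L-c_*D^{3/2}$.*

*(ii) $\alpha=\infty$, $\beta=3$ and $L\ge0$, with $\gamma=2$ and $h(D)=L+2\mathfrak dD-c_*D^{3/2}$.*

*(iii) $\alpha<\infty$ and $L>0$, with $\gamma=\beta$ and $h(D)=L-(1-\chi)D$.*

*Proof.* Fix $D>0$, and let $y_k=\min(\tau^2,Dk^{-\gamma})$, with $y_0=\tau^2$. We claim that

$$k^\beta\big((\mathcal Ty)_k-y_k\big)\to h(D).\tag{4.2}$$

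We have

$$(\mathcal Ty)_k-y_k=F_k-\big(y_k-\Psi(y_k)\big)-W_k\Psi(y_k)+\sum_{t=1}^kw_t\big(\Psi(y_{k-t})-\Psi(y_k)\big).$$

By Lemma 4.1, the first two terms account for all of $h(D)$ except $2\mathfrak dD$. The third is $o(k^{-\beta})$, because $W_k\le F_k/\Psi_*$.

For any fixed $i$, the part of the sum with $t>k/2$ is nonnegative and at most

$$y_iW_{\lfloor k/2\rfloor}+\tau^2(W_{k-i}-W_k).$$

Here $W_{k-i}-W_k\le(F_{k-i}-F_k)/\Psi_*=o(k^{-\beta})$. Since $y_i$ can be made arbitrarily small, this part is $o(k^{-\beta})$.

For $t\le k/2$ and large $k$, we have $0\le\Psi(y_{k-t})-\Psi(y_k)\le Ctk^{-\gamma-1}$. Also

$$\sum_{t\le k}tw_t\le\sum_{t<k}W_t=O\big((1+k^{1-\beta})\log k\big).$$

In cases (i) and (iii) we have $\gamma+1>\beta$ and $\gamma>0$, so this part is $o(k^{-\beta})$ as well. In case (ii), $\sum_ttw_t=\mathfrak d<\infty$, and $k^3(\Psi(y_{k-t})-\Psi(y_k))\to2Dt$ for each $t$. Dominated convergence gives the term $2\mathfrak dD$. This proves (4.2).

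Let $D_*$ be the positive zero of $h$. If $D<D_*$, then $h(D)>0$, so $y_k\le(\mathcal Ty)_k$ from some index $i$ on. By (4.1), $y_{\cdot+i}$ is a subsolution. Hence $\Delta_k\ge y_{k+i}$ for all $k$.

If $D>D_*$, then $y_k\ge(\mathcal Ty)_k$ from some index $i$ on. Choose $i'$ with $\Delta_{i'}\le y_i$. By (4.1), $\Delta_{\cdot+i'}$ is a subsolution, and it lies below $y$ at the indices $0,\dots,i$. By induction it lies below $y$ everywhere. Letting $D\to D_*$ from both sides completes the proof. $\square$

*Proof of Theorem 2.4.* Note that $r_k(\nu)\le W_k\le r_k(\nu)/(1-\rho)$, and that $\mathrm{err}_k^2\sim\kappa\rho\Delta_k$. Lemma 4.2(ii) with $L=0$ gives $\sqrt{\Delta_k}\sim2\mathfrak d/(c_*k)$, which is the second assertion of (a).

For any spectrum, (3.4) gives $\Delta_k\ge\Psi(\Delta_{k-1})$. So $\Delta_k$ dominates the sequence for $AA^T=I$, where equality holds and $\mathfrak d=1$. This proves the first assertion of (a). Part (b) and the last assertion of (c) follow directly from Lemma 4.2.

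It remains to show that, for $\alpha<\infty$, the series $\sum_k\Delta_k\zeta^k$ has radius of convergence $\zeta_*$. Write $w(\zeta)=\sum_tw_t\zeta^t$. If $\zeta<\zeta_*$, then $\chi w(\zeta)<1$ and $\sum_kF_k\zeta^k<\infty$. Since $\Psi(s)\le\chi s$, the partial sums of $\sum_k\Delta_k\zeta^k$ are bounded by $\sum_kF_k\zeta^k/(1-\chi w(\zeta))$.

Conversely, suppose that the series converges at $\zeta>0$. Then $\sum_kr_k(\omega)\zeta^k<\infty$, and (2.2) gives

$$\sum_{k\ge i}\Delta_k\zeta^k\ge w(\zeta)\sum_{k\ge i}\Psi(\Delta_k)\zeta^k .$$

All $\Delta_k$ are positive, and $\Psi(\Delta_k)/\Delta_k\to\chi$. Dividing by the left side and letting $i\to\infty$ gives $\chi w(\zeta)\le1$. Hence $\zeta\le\zeta_*$. $\square$

*Proof of Theorem 2.5.* We refresh the terms of high degree less often. For $j\ge0$, put $m_j=2^j$ if $\beta\le3$, and $m_j=(j+1)^22^j$ if $\beta>3$. For $2^{j-1}<t\le2^j$, define

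$$m(t)=m_j,\qquad s(k,t)=m_j\lfloor k/m_j\rfloor-1 .$$

This is a schedule, and $s(k,t)\ge k-m(t)$.

The terms with $2^{j-1}<t\le2^j$ combine into one polynomial of degree at most $2^j$ applied to one vector. This vector changes once every $m_j$ steps. Hence $u^k$ costs at most

$$2k+2k\sum_{m_j\le k}2^j/m_j$$

products. This is $O(k)$ if $\beta>3$, and $O(k\log k)$ otherwise. By (3.7), the limiting squared error is $\mathcal E(\Delta_k)\le\rho\Delta_k$, with $\Delta_k$ given by (3.4).

Put $\beta'=\min(\beta,3)$. In both cases $m(t)=O(t^{\beta/\beta'})$. So for a large constant $C$ and all $i\ge1$,

$$\sum_{t:\,m(t)>i}w_t\le W_i':=\min(1,Ci^{-\beta'}),\qquad r_i(\omega)\le r_i':=\min(\sigma^2,Ci^{-\beta'}).$$

Set $W_0'=1$ and $r_0'=\sigma^2$. Since $\Psi_i$ is nonincreasing in $i$,

$$\Delta_k\le\rho^{-2}r_k(\omega)+\sum_{t\ge1}w_t\Psi_{k-m(t)}\le\rho^{-2}r_k'+\sum_{t\ge1}(W_{t-1}'-W_t')\Psi_{k-t}.$$

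Thus $\Delta$ is a subsolution of (2.2) with the data $W'$ and $r'$. Lemma 4.2 gives $\Delta_k=O(k^{-2\beta'/3})$. It remains to take $k$ of order $N$ if $\beta>3$, and of order $N/\log N$ otherwise. $\square$
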